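# Randomized Dantzig Pricing Makes the Dual Simplex-Method Superpolynomial in the Dimension on Random LPs with Many Restrictions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the number of pivot steps needed for linear programs of the form

$$\begin{array}{ll}\text{maximize} & v^Tx\\ \text{subject to} & a_1^Tx\le 1,\ \dots,\ a_m^Tx\le 1,\end{array}\qquad x,v,a_i\in\mathbb R^n,\quad m\ge n. \tag{1}$$

The data come from Borgwardt's Rotation-Symmetry-Model (RSM), in which $a_1,\dots,a_m,v$ are independent and have a common rotation-invariant distribution on $\mathbb R^n\setminus\{0\}$. Almost surely,

$$\text{any $n$ of the vectors } a_1,\dots,a_m,v \text{ are linearly independent.} \tag{2}$$

Borgwardt [2], [3], [4] analysed the shadow-vertex-algorithm in this model. For the number $S$ of shadow vertices and the number $s_t$ of steps of his complete method he obtained

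$$E_{m,n}(S)\le \text{Const.}\ m^{\frac1{n-1}}n^2,\qquad E_{m,n}(s_t)\le \text{Const.}\ m^{\frac1{n-1}}n^3 \tag{3}$$

for all $(m,n)$ and all RSM-distributions. In particular, $O(n^3)$ steps suffice on average even for $m=2^n$.

The shadow vertex rule can be analysed because its path has a geometric description. The textbook rule, however, is Dantzig's. This raises the question whether (3) is a property of random problems, shared by all reasonable variants, or a merit of one variant. Other primal variants were tested experimentally in [5]. The lower bounds for the RSM in [6] and [1] concern all primal paths at once, so they cannot exceed (3).

We show that two randomized forms of Dantzig's rule need superpolynomially many steps in $n$, for dimension pairs where (3) is polynomial. They are rules for the dual Simplex-Method. An $n$-element index set $\triangle$ is a *dual basis* if $v=\sum_{i\in\triangle}y_ia_i$ with *weights* $y_i\ge0$. Let $x_\triangle$ solve $a_i^Tx=1$ for $i\in\triangle$.

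Phase I: Find a dual basis $\triangle$.

Phase II: While $x=x_\triangle$ is infeasible, choose $j$ with $a_j^Tx>1$ and exchange it for the index determined by the ratio test.

This is the ordinary Simplex-Method for $\min\{\sum y_i \mid \sum y_ia_i=v,\ y\ge0\}$. Dantzig's rule takes the $j$ with the largest value $a_j^Tx$.

To define our rules, fix a number $\varepsilon$ and an integer $k$ with

$$0<\varepsilon\le\tfrac12,\qquad \varepsilon k\ge16. \tag{4}$$

In each step draw an independent exponential variable $\xi$ with mean 1, and put

$$\kappa=\sqrt{1-\varepsilon+\xi/k}. \tag{5}$$

**Rule A (partial pricing).** Sample $\lceil m^{\kappa^2}\rceil$ indices uniformly with replacement, and take the one with the largest $a_j^Tx$.

**Rule B (pricing with a tolerance).** Take $j$ uniformly among the indices with $a_j^Tx\ge\kappa\max_i a_i^Tx$.

If $\kappa>1$, or if the selected restriction is not violated, both rules make Dantzig's exact choice instead. Neither rule uses the past. For $\varepsilon=0.01$, Rule A prices a sample of size at least $m^{0.99}$, and Rule B attains more than 99% of the largest left-hand side. Partial pricing is a standard device, and Rule B uses a restricted candidate list as in [9].

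Let $s$ count the steps of Phase II, and let Phase I use only the first $3n$ restrictions whenever they suffice. For a suitable $k$, and provided the exponents below exceed an absolute constant, we prove

$$E_{m,n}(s)\ge\exp\Big(\text{Const.}\ \varepsilon\min\Big\{\sqrt n,\Big(\frac{\ln m}{\ln n}\Big)^{1/6}\Big\}\Big)\quad\text{for Rule A and Gaussian data,} \tag{6}$$

$$E_{m,n}(s)\ge\exp\Big(\text{Const.}\ \varepsilon\Big(\frac{n}{\ln n}\Big)^{1/6}\Big)\quad\text{for Rule B, bounded support and } m\ge\overline m. \tag{7}$$

For fixed $\varepsilon$, the bound (6) is superpolynomial in $n$ as soon as $\ln m/\ln^7n\to\infty$. At $m=2^n$ it is $\exp(n^{1/6-o(1)})$, against $O(n^3)$ in (3). The bound (7) holds for every RSM-distribution with bounded support, with $\overline m$ depending on the distribution. For the uniform distribution on the sphere we may take $\overline m=(\text{Const.}\ n^{1/6})^n$, where (3) is still polynomial.

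The rules themselves cause the slowness. The start basis and the optimal basis determine a face of the dual feasible set with at most $2n$ facets. By Kalai's bound [10], this face contains an improving path of length $n^{O(\ln n)}$ between them.

The results have two limits. First, the proof needs the small random variation of $\kappa$. It does not settle Dantzig's exact rule, a fixed sample size, or the primal method on (1). Second, the bounds are smaller than $m$, so they are not superpolynomial in the size of the input.

Earlier superpolynomial bounds for greedy rules use constructed problems, either exact [11] or perturbed [8]. The closest phenomenon we know is the exponential example for Kelley's cutting plane method [12, Section 3.3.2]. There the subproblems have many optimal solutions, and unfavourable choices force the method to cover a sphere with cuts. Our problems are random and nondegenerate, and no choice is made by an adversary.

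The proof rests on the fact that a greedily chosen vector points almost in the direction of the current $x$, as seen in any relevant low-dimensional projection. Each entering vector can then be described by one number, its *level*. A vector whose level is too high cannot leave the basis before the older vectors do (section 3). A nearly feasible basis must contain many consecutive vectors of almost equal level (section 4). So the algorithm would have to attain a level repeatedly while hardly ever exceeding it, which is improbable (section 5). Sections 6 and 7 apply this to the RSM.

## 2 Dual Bases in the Polar Space

Multiplying all $a_i$ by one constant changes neither rule. We scale Gaussian data to have covariance $I/h^2$, where $h=\sqrt{2\ln m}$. We scale a bounded support to have radius 1.

Step $t$ leads from $\triangle_t$ to $\triangle_{t+1}$, uses the value $\kappa_t$, and brings in a vector $b_t$. We identify a basis with its vectors, which we call its *members*. A vector that leaves and later returns counts as a new member. By (2), the weights of all members are positive, and their sum $v^Tx_t$, where $x_t=x_{\triangle_t}$, decreases strictly in each step. Put

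$$u_t=\frac{x_t}{\|x_t\|},\qquad \rho_t=\frac1{\|x_t\|},\qquad \ell_t=\kappa_t\rho_t. \tag{8}$$

Then $u_t^Ta=\rho_t$ on the affine hull of $\triangle_t$. We call $\ell_t$ the *level* of step $t$.

For a nonempty set $F$ of members, let $L(F)$ be the linear space parallel to $\operatorname{aff}F$, and let $\Pi_F$ be the orthogonal projection onto $L(F)^\perp$. Let $f(F)$ be the point of $\operatorname{aff}F$ nearest to the origin, and put $\phi(F)=\|f(F)\|^2$. Then $f(F)^Ta=\phi(F)$ on $\operatorname{aff}F$. For $F\subset F'$ we have

$$f(F)-f(F')\in L(F')\cap L(F)^\perp,\qquad \phi(F)-\phi(F')=\|f(F)-f(F')\|^2. \tag{9}$$

We use the following parameters, whose constants are not optimized:

$$\eta=\frac1{144k},\qquad K=16k,\qquad d=1+\Big(\frac{48}{\eta}\Big)^2,\qquad \delta=\frac{\eta}{8\sqrt d}. \tag{10}$$

Thus $d$ has order $k^2$, $\delta$ has order $k^{-2}$, and $K$ divides $d-1$. We assume $d\le n/2$.

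Step $t$ is called **regular** if $\rho_t<\frac12$, $\kappa_t\le1$, and

$$\|\Pi_F(b_t-\kappa_tu_t)\|\le\delta\qquad\text{for all } F\subset\triangle_t \text{ with } |F|=n-d. \tag{11}$$

Each of these projections has rank $d+1$ and fixes $u_t$. Hence $\|\Pi_Fb_t\|\le1+\delta$ in a regular step.

A start basis is called **cold** if no point of norm at most 2 satisfies $n/2$ or more of its equations $a_i^Tx=1$. In particular, $\rho_0<\frac12$ for a cold start.

## 3 Restrictions That Cannot Leave the Basis

This section and the next are deterministic.

**Lemma 1:** *Let the steps $q,\dots,r$ be regular. Let $G\subset\triangle_q$ consist of at least $n-d$ members, none of which is removed in these steps. If*

$$\ell_q>\phi(G)+\eta, \tag{12}$$

*then $b_q$ is not removed in these steps either.*

*Proof.* Suppose the contrary. After decreasing $r$, we may assume that $b_q$ is removed in step $r>q$. Choose $F\subset G$ with $|F|=n-d$ and write $\Pi=\Pi_F$.

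Call the members of $\triangle_q$ *old* and all later members *new*. Let $y_a(t)$ be the weight of $a$ at time $t$, which is zero when $a$ is absent. For $q\le t\le r+1$ define

$$z_t=\sum_{a\text{ old}}\big(y_a(q)-y_a(t)\big)a=\sum_{b\text{ new}}y_b(t)\,b,\qquad \Gamma_t=\sum_{a\text{ old}}\big(y_a(q)-y_a(t)\big). \tag{13}$$

Since the objective decreases, the new weights at time $t$ sum to at most $\Gamma_t$. Write $z=z_{r+1}$ and $\Gamma=\Gamma_{r+1}$. Then

$$\Gamma>0,\qquad \|\Pi z\|\le2\Gamma,\qquad u_q^Tz=\rho_q\Gamma. \tag{14}$$

Let $O_t\supset G$ be the set of old members present at time $t$, and let $f_t=f(O_t)$. All $f_t$ lie in the range of $\Pi$. We estimate $f_r^Tz$ from both sides.

*From above.* For $q\le t<r$ put $g_t=f_{t+1}-f_t$. At most $d$ of these vectors are nonzero, and by (9) they are pairwise orthogonal.

If $q\le j\le t$, then $O_t\subset\triangle_j$. So $u_j^Tg_t=0$, and (11) gives $g_t^Tb_j\le\delta\|g_t\|$. Consequently

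$$g_t^Tz_{t+1}\le\delta\|g_t\|\,\Gamma_{t+1}.$$

The vector $z-z_{t+1}$ is a linear combination of $O_{t+1}$ with coefficient sum $\Gamma-\Gamma_{t+1}$. On $O_{t+1}$ we have $g_t^Ta=\phi(O_{t+1})-\phi(O_t)=\|g_t\|^2$. Therefore

$$g_t^Tz\le\|g_t\|^2\,\Gamma+\|g_t\|\big(\delta-\|g_t\|\big)\Gamma_{t+1}. \tag{15}$$

If $\|g_t\|\ge\delta$, the last term is nonpositive. The remaining vectors $g_t$ have a sum of norm at most $\sqrt d\,\delta$, so by (14) they contribute at most $2\sqrt d\,\delta\,\Gamma$ altogether. Adding $f_q^Tz=\phi(O_q)\Gamma$ and using (9), we obtain

$$f_r^Tz\le\big(\phi(O_r)+2\sqrt d\,\delta\big)\Gamma\le\big(\phi(G)+2\sqrt d\,\delta\big)\Gamma. \tag{16}$$

*From below.* The weight of $b_q$ at time $r+1$ is zero. So $z$ is a nonnegative combination of the $b_j$ with $q<j\le r$. For these $j$, the basis $\triangle_j$ contains both $b_q$ and $O_r$. Hence $w=\Pi b_q-f_r$ is orthogonal to $u_j$.

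Since $\|f_r\|^2\le\phi(G)<\ell_q<1$, we have $\|w\|\le3$. Now (11) gives $w^Tb_j\le3\delta$, and so $w^Tz\le3\delta\Gamma$. Applying (11) to step $q$ and using (14), we get

$$f_r^Tz\ge(\Pi b_q)^Tz-3\delta\Gamma\ge\kappa_qu_q^Tz-5\delta\Gamma=(\ell_q-5\delta)\Gamma. \tag{17}$$

Together, (16) and (17) yield $\ell_q\le\phi(G)+7\sqrt d\,\delta<\phi(G)+\eta$. This contradicts (12). ∎

The error term in this proof depends neither on the number of steps nor on the condition of the bases. This is what permits an application to very long paths.

## 4 Comparison of Levels and Distances

Fix $\lambda\in\eta\mathbb Z\cap[\frac18,\frac12]$. Step $t$ is *high* for $\lambda$ if $\min\{\rho_t,\ell_t\}\ge\lambda$. A high step is *excessive* if $\ell_t\ge\lambda+3\eta$.

A **plateau** is an interval of steps which, for some such $\lambda$, contains at least $K/2$ high steps and at most $K/8$ excessive steps.

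**Lemma 2:** *Suppose that the start is cold, that the steps $0,\dots,t^*-1$ are regular, and that $\rho_{t^*}\ge\frac12$. Then these steps contain a plateau.*

*Proof.* Since $\|x_{t^*}\|\le2$, fewer than $n/2$ members of the start basis remain at time $t^*$. So the $d$ youngest members of $\triangle_{t^*}$ entered during Phase II, say in steps $t_1<\dots<t_d$. Let $G_0$ consist of the other $n-d$ members, and put

$$G_i=G_0\cup\{b_{t_1},\dots,b_{t_i}\},\qquad \phi_i=\phi(G_i),\qquad p_i=\Pi_{G_0}b_{t_i}.$$

Then $G_{i-1}\subset\triangle_{t_i}$ and $p_i\in\operatorname{aff}G_i$. In particular,

$$2\ge(1+\delta)^2\ge\|p_1\|^2\ge\phi_1\ge\dots\ge\phi_d=\rho_{t^*}^2\ge\tfrac14. \tag{18}$$

For $i\ge2$ write $f=f(G_{i-1})$ and $f'=f(G_i)$. Since $u_{t_i}^Tf=\rho_{t_i}$, condition (11) gives $|f^Tp_i-\ell_{t_i}|\le2\delta$. Since $f'$ is orthogonal to $f-p_i$, we also have

$$|\phi_{i-1}-f^Tp_i|=|(f-f')^T(f-p_i)|\le3\|f-f'\|.$$

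By (9), it follows that

$$|\phi_{i-1}-\ell_{t_i}|\le2\delta+3\sqrt{\phi_{i-1}-\phi_i}. \tag{19}$$

Call $i$ *deviant* if the left side of (19) exceeds $\eta/2$. As $2\delta\le\eta/4$, a deviant index satisfies $\phi_{i-1}-\phi_i>\eta^2/144$.

Divide $2,\dots,d$ into blocks of $K$ consecutive indices. By (18), some block $j+1,\dots,j+K$ satisfies

$$\phi_j-\phi_{j+K}\le\frac{2K}{d-1}=\frac{K\eta^2}{1152}\le\frac\eta2. \tag{20}$$

This block has at most $K/8$ deviant indices. Each of its other indices satisfies $|\ell_{t_i}-\phi_j|\le\eta$.

Consider the interval of steps $I=[t_{j+1},t_{j+K}]$. Let $\lambda$ be the largest multiple of $\eta$ not exceeding $\phi_j-\eta$. In regular steps we have $\ell_t\le\rho_t<\frac12$. Together with (18), this shows that $\lambda\in[\frac18,\frac12]$ and that $I$ contains at least $7K/8$ high steps.

Now let $q\in I$ be excessive. Then $\ell_q\ge\lambda+3\eta>\phi_j+\eta$. The members of $G_j$ are present from time $q$ to time $t^*$. By Lemma 1, $b_q$ is still present at time $t^*$. Hence $q=t_i$ for an index $i$ of our block, and this index is deviant. So $I$ contains at most $K/8$ excessive steps. ∎

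## 5 The Probability of a Plateau

We now fix the data and use only the randomness of the rule. Put $T=\lceil e^{\varepsilon k/4}\rceil$.

**Lemma 3:** *The first $T$ steps contain a plateau with probability at most $e^{-\varepsilon k/4}$.*

*Proof.* Fix $\lambda$ and condition on everything before step $t$. This determines $\rho_t$, and the step can be high only if $\rho_t\ge\lambda$. In that case, by (5), being high and being excessive are events of the form $\xi\ge\xi_1$ and $\xi\ge\xi_2$, where

$$\xi_2-\xi_1=k\,\frac{(\lambda+3\eta)^2-\lambda^2}{\rho_t^2}\le k\big((1+24\eta)^2-1\big)\le72k\eta=\tfrac12. \tag{21}$$

Given the past and given that the step is high, it is therefore excessive with probability at least $e^{-1/2}>\frac12$.

Fix also the first step of an interval. From there on, the outcomes of the successive high steps dominate independent fair coin tosses. By Hoeffding's inequality, the probability that there are $K/2$ high steps, and that at most $K/8$ of the first $K/2$ are excessive, is at most $e^{-K/16}=e^{-k}$.

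There are at most $144k$ values of $\lambda$ and $T\le2e^{k/8}$ first steps. Since $k\ge32$, the total probability is at most $288k\,e^{-7k/8}\le e^{-k/8}\le e^{-\varepsilon k/4}$. ∎

What remains to be shown about the data is the following property.

> **(R)** At every dual basis with $\|x_\triangle\|>2$, the point $x_\triangle$ is infeasible, and the next step is regular with probability at least $1-3e^{-\varepsilon k/2}$.

**Lemma 4:** *Assume (R) and a cold start. With probability at least $1-7e^{-\varepsilon k/4}$, the algorithm makes at least $T$ steps, and $\|x_t\|>2$ for all $t\le T$.*

*Proof.* By (R), the algorithm cannot stop before the first time $t^*$ with $\|x_{t^*}\|\le2$. Suppose that $t^*\le T$. By Lemma 2, either a step before $t^*$ is not regular, or the first $T$ steps contain a plateau. The first event has probability at most $3Te^{-\varepsilon k/2}\le6e^{-\varepsilon k/4}$. Lemma 3 bounds the second. ∎

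## 6 The Entering Restriction under Rotation Symmetry

The directions $u_t$ depend on the data, so we need estimates that hold for all directions simultaneously. Let $P$ be the distribution of the $a_i$, and let $P_m$ be their empirical distribution.

We use the relative Vapnik–Chervonenkis inequalities [7, Theorem 5.1]. Suppose that a class of sets induces at most $N$ subsets on any $2m$ points, and let $\beta\ge(\ln N+\ln(4/\alpha))/m$. Then each of the bounds

$$P-P_m\le2\sqrt{P\beta},\qquad P_m-P\le2\sqrt{P_m\beta}$$

holds throughout the class with probability at least $1-\alpha$.

For intersections of two halfspaces, Sauer's lemma gives $N\le(2m+1)^{2n+2}$. Take $\alpha=e^{-n}/2$. With probability at least $1-e^{-n}$, every such intersection $D$ then satisfies

$$\tfrac12P(D)-2\beta\le P_m(D)\le2P(D)+4\beta,\qquad \beta=\frac{10\,n\ln m}{m}. \tag{22}$$

We derive (R) from (22). Fix a dual basis with $\|x\|>2$ and direction $u=x/\|x\|$. Apart from an event of probability $e^{-\varepsilon k/2}$, we have

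$$\tfrac12\le\kappa^2\le1-\varepsilon/2. \tag{23}$$

We fix such a $\kappa$.

For each set $F$ in (11), choose a $\frac12$-net of at most $5^{d+1}$ points in the unit sphere of $L(F)^\perp$. The union $W$ of these nets has at most $(5n)^{d+1}$ elements. A vector that violates (11) belongs to one of the halfspaces

$$H_w=\{a\mid w^T(a-\kappa u)>\delta/2\},\qquad w\in W. \tag{24}$$

Let $w'$ be the component of $w$ orthogonal to $u$. Put $\tau=\delta^2/128$, which has order $k^{-4}$. Below, $c>0$ is a sufficiently small absolute constant.

**Rule A and Gaussian data.** Assume

$$k\le c\,\min\Big\{\sqrt n,\ \Big(\frac{\ln m}{\ln n}\Big)^{1/6}\Big\}. \tag{25}$$

Then $d\le n/2$. Up to absolute factors, the number $\Lambda=h^2\tau$ is at least $c^{-6}k^2\ln n$ and at least $c^{-4}(\ln m)^{1/3}$. Hence, for small $c$,

$$e^{\Lambda/4}\ge(5n)^{d+1}\ln m. \tag{26}$$

The sample size is $M=\lceil e^{\kappa^2h^2/2}\rceil\le2m^{1-\varepsilon/2}$. Since $\varepsilon\ge16\tau$, we have $m^{-\varepsilon/2}\le e^{-4\Lambda}$, and therefore $M\beta\le e^{-3\Lambda}$.

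Let $H=\{a\mid u^Ta\ge\kappa-\tau\}$. The standard normal tail at $z\ge1$ lies between $e^{-z^2/2}/(6z)$ and $e^{-z^2/2}/2$. This gives

$$\frac{e^{\Lambda/2}}{6h}\le M\,P(H)\le e^{\Lambda}. \tag{27}$$

A point of $H\cap H_w$ satisfies $u^Ta>\kappa+\delta/4$ or $w'^Ta>\delta/4$. The first event has probability at most $e^{-4\Lambda}/M$. The second has probability at most $e^{-4\Lambda}$ and is independent of $H$. So $M\,P(H\cap H_w)\le2e^{-3\Lambda}$. From (22) and (26) we conclude

$$M\,P_m(H)\ge\Lambda,\qquad M\,P_m(H\cap H_w)\le8e^{-3\Lambda}. \tag{28}$$

All restrictions in $H$ are violated, because $\kappa-\tau>\frac12$. Thus $x$ is infeasible.

By (28), the sample misses $H$ with probability at most $e^{-\Lambda}$. It meets one of the sets $H\cap H_w$ with probability at most $8|W|e^{-3\Lambda}\le e^{-\Lambda}$. If neither happens, its best element is violated and satisfies (11). Since $\Lambda\ge k$, this proves (R).

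**Rule B and bounded support.** Let $p=P(u^Ta\ge1-\delta/4)$. This number is positive and does not depend on $u$. Assume

$$k\le c\,\Big(\frac n{\ln n}\Big)^{1/6},\qquad mp\ge80\,n\,e^n\ln m. \tag{29}$$

Again $d\le n/2$, and now $\beta\le pe^{-n}/8$. By (22), every halfspace $H$ with $P(H)\ge p$ satisfies $P_m(H)\ge P(H)/4$. In particular, $\mu=\max_iu^Ta_i$ lies in $[1-\delta/4,1]$, and $x$ is infeasible.

The rule chooses uniformly among the data points in $H=\{a\mid u^Ta\ge\theta\}$, where $\theta=\kappa\mu$. By (23),

$$\tfrac12<\kappa-\delta/4\le\theta\le\kappa\le1-\delta/4.$$

So all candidates are violated, and $P(H)\ge p$.

A point of $H\cap H_w$ satisfies $u^Ta>\theta+\delta/8$ or $w'^Ta>\delta/8$. We claim that each of these events has probability at most $e^{-(n-3)\tau}$, given $H$.

Condition on $\|a\|=R\in(\theta,1]$. The density of $u^Ta$ is proportional to $(R^2-z^2)_+^{(n-3)/2}$. For $z\in[\theta,R]$ we have

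$$R^2-(z+\delta/8)^2\le(R^2-z^2)(1-\delta^2/64),$$

and integration proves the claim for the first event. Given also $u^Ta$, the remaining component of $a$ is uniform on a sphere of radius at most 1 in $u^\perp$. The standard cap estimate bounds the probability of the second event by $e^{-(n-1)(\delta/8)^2/2}$, as claimed.

Now (22) yields

$$\frac{P_m(H\cap H_w)}{P_m(H)}\le16e^{-(n-3)\tau}+2e^{-n}\le18e^{-(n-3)\tau}. \tag{30}$$

By (29), the sum of (30) over $w\in W$ is at most $e^{-k}$ when $c$ is small. This proves (R) for Rule B.

The second condition in (29) holds for all large $m$. For the uniform distribution on the sphere, a cap of Euclidean radius $r\le1$ has measure at least $(r/3)^n$. With $r=\sqrt{\delta/2}$ this gives $p\ge(\text{Const.}/k)^n$. So in this case $m\ge(\text{Const.}\ k)^n$ suffices.

Lemma 4 now gives our main result.

**Theorem 1:**
*There is an absolute constant $c>0$ with the following property. Let $\varepsilon,k$ satisfy (4), and consider one of the following two situations, scaled as in section 2:*

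*(a) Rule A, Gaussian data, and condition (25);*

*(b) Rule B, an RSM-distribution with bounded support, and condition (29).*

*With probability at least $1-e^{-n}$, the vectors $a_1,\dots,a_m$ are such that, for every $v$ satisfying (2) and every cold dual basis, the number of dual pivot steps satisfies*

$$s\ge e^{\varepsilon k/4}\quad\text{with probability at least } 1-7e^{-\varepsilon k/4} \tag{31}$$

*over the random choices of the rule.*

## 7 The Average Number of Steps in the Complete Algorithm

It remains to check that a simple Phase I delivers a cold start. We let it return a dual basis contained in $\{1,\dots,3n\}$ whenever one exists. The choice among such bases is arbitrary, and the work of Phase I is not counted.

By Wendel's formula [13], the vectors $a_1,\dots,a_{3n},-v$ lie in a common halfspace through the origin with probability

$$2^{-3n}\sum_{i<n}\binom{3n}{i}\le e^{-n/6}. \tag{32}$$

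Otherwise they satisfy a linear relation with positive coefficients, and the required dual basis exists.

If this basis is not cold, then $q=\lceil n/2\rceil$ of the first $3n$ vectors satisfy $a_i^Tx=1$ for some $x$ with $\|x\|\le2$. Their sum then has norm at least $q/2$.

In situation (a), for a fixed set of $q$ vectors, this means that a standard Gaussian vector has norm at least $h\sqrt q/2\ge4\sqrt n$. That has probability at most $e^{-9n/2}$, and there are at most $8^n$ sets.

In situation (b), all inner products between distinct vectors among the first $3n$ are at most $\frac18$, except with probability $9n^2e^{-n/128}$. The squared norm of the sum is then at most $q+q^2/8$, which is less than $q^2/4$ for $q>8$.

For small $c$, conditions (4) and (25) or (29) force $n$ and $m$ to be large. The exceptional probabilities above, together with $e^{-n}$ and $7e^{-\varepsilon k/4}\le7e^{-4}$ from Theorem 1, then sum to less than $\frac12$. We have proved

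**Theorem 2:**
*Under the assumptions of Theorem 1, let Phase I return a dual basis among the first $3n$ restrictions whenever one exists. Then the average number of dual pivot steps for solving (1) satisfies*

$$E_{m,n}(s)\ge\tfrac12\,e^{\varepsilon k/4}. \tag{33}$$

Taking the largest $k$ permitted by (25), respectively by the first condition in (29), gives (6) and (7).
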